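\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\av}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assump}[theo]{Assumption}
\newtheorem{defi}[theo]{Definition}

\begin{document}

\title{First-Order Asymptotics without Third Derivatives for Stochastic Control with a Scalar Fast Factor}
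\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a control problem is driven by a factor with a short time scale $\eps$, its value is formally the value of an averaged problem plus a correction of order $\sqrt\eps$. The formula for the correction contains third derivatives of the averaged value function, which in general do not exist. We prove that the correction exists nevertheless, at every initial point, and we identify it. The factor is a scalar, exponentially recurrent diffusion satisfying a tail condition. The action set is compact, the state coefficients are bounded and smooth in the state, and the rewards are twice differentiable in the state with at most exponential growth. The controlled volatility may degenerate, provided that each direction receives noise from some action. The averaged value function may then have a discontinuous Hessian. The correction is the maximum of a linear functional over the optimizers of the averaged problem, and the remainder $o(\sqrt\eps)$ cannot in general be improved by a power of $\eps$. The result covers portfolio optimization with compact, possibly nonconvex constraints and possibly nonconcave utility.
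\end{abstract}

\section{Introduction}

Averaging over a fast factor is a classical way to reduce the dimension of a stochastic control problem \cite{Ku}. In finance the factor is typically a volatility, and much of the interest lies in the first term beyond the average. This term is of order $\sqrt\eps$, where $\eps$ is the time scale of the factor, and it carries the effect of the correlation between returns and volatility \cite{FPSS}.

For the Merton problem with a general utility, the correction was derived formally by Fouque, Sircar and Zariphopoulou \cite{FSZ}. Fouque, Hu and Sircar \cite{FHS} justified it by constructing sub- and super-solutions, and suggested that their approach would be useful for other control problems. Their construction uses many derivatives of the averaged value function $v$. These are available because the averaged Merton equation can be transformed into the heat equation.

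For a general control problem this regularity is lost. Constraints and switches between actions make the averaged Hamiltonian nonsmooth. If the controller can turn off the noise, even $D^2v$ may jump. Since the formal correction involves $D^3v$, it is then unclear what the correction should be, or whether there is one.

The general results that we know do not reach this term. Bardi, Cesaroni and Manca \cite{BCM} and Bardi and Kouhkouh \cite{BK} prove convergence to the averaged problem. Ghilli and Marchi \cite{GM} obtain rates when the factor enters only through an additive source term. Correctors for fully nonlinear homogenization are justified in \cite{KL} for smooth, uniformly elliptic operators. Nonsmooth payoffs are treated in \cite{FPSS,Fu}, for linear pricing problems.

In this paper we prove that the value function $V^\eps$ satisfies
\[
V^\eps=v+\sqrt\eps\,v^{(1)}+o(\sqrt\eps)
\]
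for controlled diffusions in any dimension, under conditions on the data only. We assume a scalar factor with good recurrence and tails, a compact action set, bounded smooth coefficients, and twice differentiable rewards of at most exponential growth. We also assume a spanning condition: in each direction, some action produces noise. We do not assume uniform ellipticity, concavity, or uniqueness of the optimal control.

The reason for the result is that the correction involves $D^3v$ only along optimal trajectories, and only in the directions in which they diffuse. We show that this part of the third derivative has a meaning even when $D^2v$ is discontinuous. Our theorem does not contain that of \cite{FHS}, which allows unconstrained portfolios, expands also in a slow factor, and has a smaller remainder. An example shows that such a remainder is false in our generality.

Section~\ref{sec:main} states the theorem, explains the method, gives examples, and collects the assumptions and preliminary estimates. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:concl} concludes.

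\section{Control Problem in a Fast Stochastic Environment}\label{sec:main}

Let $W=(W^1,\dots,W^n)$ be a Brownian motion with its augmented filtration. The state $X\in\RR^d$ and the factor $Y\in(y_-,y_+)\subseteq\RR$ follow
\begin{align*}
\ud X_u&=b(X_u,Y_u,\alpha_u)\ud u+\sigma(X_u,Y_u,\alpha_u)\ud W_u, & X_t&=x,\\
\ud Y_u&=\frac1\eps b_0(Y_u)\ud u+\frac1{\sqrt\eps}a(Y_u)\ud W^1_u, & Y_t&=y.
\end{align*}
The control $\alpha$ is progressively measurable with values in a compact metric space $A$. The first column $\sigma_1$ of $\sigma$ describes the correlation between the state and the factor. We write $z=(t,x)$, and $D$ denotes derivatives in $x$. For $t\le T$ the value function is
\[
V^\eps[c](z,y)=\sup_\alpha\EE\Big[g(X_T)+\int_t^Tc(u,X_u,Y_u,\alpha_u)\ud u\Big].
\]
The running reward $c$ is displayed because we shall perturb it.

Let $\av{\cdot}$ denote integration in $y$ against the invariant law $\Phi$ of $Y$, whose density is $\Phi'$. Put $\cL^{y,\alpha}=b\cdot D+\frac12\tr(\sigma\sigma^\top D^2)$. The averaged value $v[c]$ is the viscosity solution, of at most exponential growth, of
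\begin{equation}\label{eq:HJB}
\partial_tv+\Big\langle\max_{\alpha\in A}\big(\cL^{\cdot,\alpha}v+c\big)\Big\rangle=0\quad(t<T),\qquad v(T,\cdot)=g.
\end{equation}
Fix $c$, and write $V^\eps=V^\eps[c]$ and $v=v[c]$. By Lemma~\ref{lem:reg} below, $D^2v$ is locally bounded. We may therefore define, for almost every $z$,
\begin{equation}\label{eq:F}
H=\max_{\alpha\in A}\big(\cL^{y,\alpha}v+c\big),\qquad F=H-\av H,\qquad
\psi(z,y)=\frac{-2}{a(y)\Phi'(y)}\int_{y_-}^yF(z,\cdot)\ud\Phi .
\end{equation}
Thus $\psi=a\,\partial_y\chi$, where $\chi$ solves the Poisson equation $\frac12a^2\chi_{yy}+b_0\chi_y=-F$. Inserting $v+\eps\chi$ in the equation for $V^\eps$ formally produces the extra running reward $\sqrt\eps\,\sigma_1\cdot D\psi$. In general $D\psi$ is only a distribution, so we mollify it.

For a function $\phi(\xi_0,\xi)$ on $\RR\times\RR^d$, put $\phi_r(\xi_0,\xi)=r^{-d-2}\phi(\xi_0/r^2,\xi/r)$. Fix a smooth probability density $k$, even in $\xi$ and compactly supported in $\{\xi_0>0\}$. With convolution in $z$, set
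\begin{equation}\label{eq:fr}
f_r(z,y,\alpha)=\sigma_1(x,y,\alpha)\cdot D(k_r*\psi)(z,y),\qquad 0<r\le1 .
\end{equation}

\begin{defi}[Optimal measures]\label{def:M}
Let $\cM(z)$ be the set of positive measures $\nu$ on $[t,T]\times\RR^d\times(y_-,y_+)\times A$ that have all exponential moments in the state and satisfy
\[
v[c+e](z)\ge v[c](z)+\int e\ud\nu
\]
for every admissible reward $e$ (see Assumption~\ref{as:X}).
\end{defi}

This is the dual description of optimality in the averaged problem, and it involves only \eqref{eq:HJB}. The occupation measure of any optimal relaxed control of the averaged problem has this property.

\begin{theo}\label{thm:main}
Let Assumptions~\ref{as:Y} and~\ref{as:X} hold, and fix $(z,y)$ with $t<T$.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C$ such that, for all small $\eps$ and all $r\in[\eps^{1/64},1]$,
\[
\big|V^\eps(z,y)-v[c+\sqrt\eps f_r](z)\big|\le C\sqrt\eps\,r^{1/14}.
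\]
\item For every $\nu\in\cM(z)$ the limit $\cF(\nu)=\lim_{r\to0}\int f_r\ud\nu$ exists, with error at most $Cr^{1/14}$. The set $\cM(z)$ is nonempty, and
\[
V^\eps(z,y)=v(z)+\sqrt\eps\,v^{(1)}(z)+o(\sqrt\eps),\qquad v^{(1)}(z)=\max_{\nu\in\cM(z)}\cF(\nu).
\]
\item Let the controls $\alpha^\eps$ be optimal for $V^\eps(z,y)$ up to $o(\sqrt\eps)$. Their occupation measures $\EE\int_t^T\delta_{(u,X_u,Y_u,\alpha^\eps_u)}\ud u$ are tight as $\eps\to0$, and every limit point maximizes $\cF$ over $\cM(z)$.
\end{enumerate}
\end{theo}

Taking $r=1$ in (i) gives $|V^\eps-v|\le C\sqrt\eps$. Taking $r=\eps^{1/64}$ gives an averaged problem whose value is within $O(\eps^{1/2+1/896})$ of $V^\eps$. We have not optimized these exponents.

\subsection{Methodology}

Mollifying a super-solution of a Bellman equation gives, up to a commutator, a smooth super-solution. This fails for sub-solutions. Following Krylov \cite{Kr2}, we avoid sub-solutions by exchanging the roles of the two problems being compared.

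We take two time scales $\eps_1,\eps_2\le\eps$, mollify $V^{\eps_2}$ at a scale $\rho$, and evaluate it along a control of the $\eps_1$-problem. Over one regeneration cycle of $Y$, the generators of the two problems differ to leading order by $\sqrt{\eps_1}-\sqrt{\eps_2}$ times a third-order term. Regeneration was used for linear problems in \cite{Fu}. Mollification costs $\rho^2$, so we need $\rho\ll\eps^{1/4}$. At that scale the pointwise bound $1/\rho$ on the third-order term is far too large. Two estimates along nearly optimal controls replace it.
\begin{enumerate}[label=(\textbf{E\arabic*})]
\item The change of the mollified Hessian from scale $\rho$ to scale $2\rho$ nearly annihilates the volatility in use (Lemma~\ref{lem:energy}).
\item This change is a matrix-valued semimartingale, and such a process has little quadratic variation on its own approximate kernel. Hence the third-order term changes only by a positive power of $\rho$ between the two scales (Lemma~\ref{lem:third}).
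\end{enumerate}
Summing over dyadic scales, we can replace the third-order term at a very small scale by its value at the fixed scale $r$.

Estimate (E1) is in the spirit of the adjoint method of Evans \cite{Ev}. The scalar form of the principle in (E2) is the occupation time formula, and related arguments give convergence of gradients in \cite{BM,Pe}. The matrix form is what lets us dispense with ellipticity.

\subsection{The correction in examples}

\paragraph{Smooth problems.} If $D\psi$ is continuous with at most exponential growth, then $\cF(\nu)=\int\sigma_1\cdot D\psi\ud\nu$. When the optimizer is unique, this is the Feynman--Kac form of the usual linear equation for the correction, as in \cite{FSZ,FHS}.

\paragraph{A discontinuous Hessian.} Take $d=n=1$, $A=[0,1]$, $b=c=0$ and $\sigma=\alpha\varsigma(y)$, with $\varsigma$ positive, bounded and continuous. Then \eqref{eq:HJB} reads $\partial_tv+\frac12\av{\varsigma^2}(v_{xx})^+=0$. This is an optimal stopping problem, and $v_{xx}$ generally jumps at the free boundary. Theorem~\ref{thm:main} applies, including at points of that boundary.

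\paragraph{Constrained portfolios.} Let stocks have bounded continuous excess returns $m(y)$ and volatility matrix $\Sigma(y)$. Let the vector of invested proportions lie in any compact set $A$, and suppose that $\Sigma(y)^\top\alpha\ne0$ for some $y$ and some $\alpha\in A$. Log-wealth has $b=\alpha\cdot m-\frac12|\Sigma^\top\alpha|^2$ and $\sigma=\alpha^\top\Sigma$. The theorem applies with $g(x)=U(e^x)$ to every $U\in C^2(0,\infty)$ such that $U$, $U'$ and $U''$ grow at most like powers at $0$ and $\infty$. Neither convexity of $A$ nor concavity of $U$ is needed.

\paragraph{The maximum and the remainder.} Take $d=n=1$, $A=\{-1,1\}$, $b=0$ and $\sigma=\alpha\varsigma(y)$, where $\varsigma$ is as above, nonconstant, and $\av{\varsigma^2}=2$. Let $g=\sin$ and $c=-\frac12(1-\alpha)p(y)$, with $p\ge0$ bounded and continuous. Then $v=e^{t-T}\sin x$ and $\psi=\vartheta(y)v_{xx}$ with $\vartheta\not\equiv0$. Also $f_r=(1+O(r^2))\alpha q$, where $q=\varsigma\vartheta v_{xxx}$. The equation for $v[c+\sqrt\eps f_r]$ is a heat equation with a source, so part (i) gives
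\[
V^\eps=v+\EE\int_t^T\av{\sqrt\eps\,q+(-2\sqrt\eps\,q-p)^+}\big(u,x+\sqrt2\,W_{u-t}\big)\ud u+O(\eps^{1/2+1/896}).
\]
If $p=0$, then $v^{(1)}=\EE\int_t^T\av{|q|}\ud u$. The control $\alpha\equiv1$ is optimal for the averaged problem, but its correction is only $\EE\int_t^T\av q\ud u$. So, in contrast with \cite{FHS}, a zeroth-order optimal strategy can lose a quantity of order $\sqrt\eps$.

If $p(y)=e^{-1/|y-y_1|}$ with $\vartheta(y_1)\ne0$, the positive part contributes a term that is $o(\sqrt\eps)$ and at least a constant times $\sqrt\eps/\log(1/\eps)$. Thus the remainder in (ii) cannot be improved by a power of $\eps$, even for smooth data.

\subsection{Model assumptions and preliminary estimates}

\begin{assump}\label{as:Y}
The functions $b_0$ and $a>0$ are locally Lipschitz on $(y_-,y_+)$. For $\eps=1$ the process $Y$ stays in this interval, and the hitting time of any point from any other has a finite exponential moment. For some constant $L$ and all $y$,
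\begin{equation}\label{eq:tail}
\min\big\{\Phi((y_-,y]),\,\Phi([y,y_+))\big\}\le L\,a(y)\Phi'(y).
\end{equation}
\end{assump}

Condition \eqref{eq:tail} gives $\sup_y|\psi|\le2L\sup_y|F|$. The assumption holds for Ornstein--Uhlenbeck processes, and for Cox--Ingersoll--Ross processes under the Feller condition.

\begin{assump}\label{as:X}
For some constant $L$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item The functions $b$ and $\sigma$ are continuous. They and their $x$-derivatives up to order four are bounded by $L$.
\item $g\in C^2$, and $|g|+|Dg|+|D^2g|\le Le^{L|x|}$.
\item The reward $c$ is \emph{admissible}: it is continuous, locally Lipschitz in $t\le T$ and $C^2$ in $x$, with $|c|+|\partial_tc|+|Dc|+|D^2c|\le Le^{L|z|}$. Other admissible rewards may have other constants.
\item (Spanning.) $\big\langle\max_{\alpha}|\sigma(x,\cdot,\alpha)^\top\xi|^2\big\rangle\ge|\xi|^2/L$ for all $x,\xi\in\RR^d$.
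\end{enumerate}
\end{assump}

Condition (d) is an averaged form of Krylov's weak nondegeneracy \cite{Kr1}. It allows every matrix $\sigma\sigma^\top$ to be singular when $d\ge2$, and it allows $\sigma$ to vanish for some actions.

\paragraph{Conventions.} From now on $C$ denotes a quantity $C_0e^{C_0|z|}$, where $z$ is the point at which the estimate is made. For an expectation, $z$ is the starting point. The number $C_0$ may change from line to line. It does not depend on the time scales, the mollification scales or the controls. The symbol $O(\cdot)$ is used in the same way, and $\eps$ is always small enough. Rewards are extended to $t>T$ by their values at $T$.

\paragraph{Cycles.} Fix two points $y_*\ne y^*$. Run $Y$ with $\eps=1$ from $y_*$, and let $\tau$ be its first return to $y_*$ after visiting $y^*$. For a measurable process $\Xi$, put
\[
\bA\,\Xi=\frac1{\EE\tau}\,\EE\int_0^\tau\Xi_u\ud u .
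\]
This is a probability average, and the cycle formula for the invariant law says that $\bA\,\varphi(Y)=\av\varphi$. A \emph{cycle control} $\beta$ is a control on $[0,\tau]$. With $s=\sqrt\eps$, the state in the clock of the factor is
\[
Z_u(z)=(t+s^2u,X_u(x)),\qquad \ud X_u=s^2b(X_u,Y_u,\beta_u)\ud u+s\,\sigma(X_u,Y_u,\beta_u)\ud W_u .
\]
Under $\bA$, the arguments $(y,\alpha)$ are always $(Y_u,\beta_u)$, and we omit them. We also put
\[
M_u=\int_0^u\sigma(x,Y,\beta)\ud W,\qquad h=s^2\EE\tau,\qquad \cG^s\varphi(z)=h^{-1}\EE\big[\varphi(Z_\tau(z))-\varphi(z)\big].
\]
Note that $M$ does not depend on $s$.

The letter $\cN$ denotes a random variable, which may change from line to line, whose moments of any prescribed order are bounded uniformly in $z$, $\beta$ and small $s$. For any fixed $R$ and all $u\le\tau$,
\begin{equation}\label{eq:flow}
\begin{gathered}
\tau+|M_u|+e^{|Z_u-z|}\le\cN,\qquad |X_u-x-sM_u|\le s^2\cN,\\
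\|X_u-\mathrm{id}\|_{C^2(B_R(x))}\le s\cN .
\end{gathered}
\end{equation}
Indeed, on a deterministic interval $[0,j]$, the standard flow estimates and Sobolev embedding bound the $q$th moments of the normalized suprema by $C_qj^{2q}e^{C_qs^2j}$. Now sum over the events $\{j-1<\tau\le j\}$, using the Cauchy--Schwarz inequality and the exponential tail of $\tau$.

For an admissible reward $c$ with constant $L$, define $V(z)=V^\eps[c](z,y_*)$ for $t\le T$, and
\[
V(z)=g(x)-\big(e^{L_1(t-T)}-1\big)e^{L\sqrt{1+|x|^2}}\qquad\text{for }t>T .
\]
We take $L_1$ so large that $\partial_tV+\cL^{y,\alpha}V+c\le0$ for $t>T$. Dynamic programming at the end of the first cycle then gives the super-solution property
\begin{equation}\label{eq:super}
S(z,\beta):=-\cG^sV(z)-\bA\,c(Z_u)\ge0\qquad\text{for all }z\in\RR^{1+d}\text{ and all }\beta .
\end{equation}

\begin{lem}\label{lem:reg}
For every admissible reward $c$ the following hold.
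\begin{enumerate}[label=(\alph*)]
\item $|V|+|\partial_tV|+|DV|\le C$, and $D^2V\ge-C$ as a measure.
\item If $p$ is a subgradient of $V(t,\cdot)$ at $x$ and $\xi$ is bounded, then
\[
|V(t,x+\xi)-V(t,x)-p\cdot\xi|\le C(|\xi|^2+\eps).
\]
Moreover $|D^2V(t,\cdot)|(B_\rho(x))\le C\rho^d$ for $\sqrt\eps\le\rho\le1$.
\item $|V^\eps[c](z,y)-V(z)|\le C\eps$ for $t\le T$, with $C$ depending on $y$.
\item $V\to v[c]$ locally uniformly on $\{t\le T\}$. The limit satisfies $|\partial_tv[c]|+|D^2v[c]|\le C$ and solves \eqref{eq:HJB} almost everywhere.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Fix a control, written as a function of elapsed time and of the noise. Its payoff has two $x$-derivatives bounded by $C$, by differentiation of the flow. It is locally Lipschitz in $t$, by It\^o's formula for $g$. Take the supremum over controls.

(b) By (a), \eqref{eq:flow} and \eqref{eq:super}, we have $\EE V(t,x+sM_\tau)\le V(t,x)+Cs^2$ for every $\beta$. On the unit ball, the function
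\[
B(\xi)=V(t,x+\xi)-V(t,x)-p\cdot\xi+C|\xi|^2
\]
is convex and nonnegative, with $B(0)=0$. Since $\EE M_\tau=0$, we get $\EE[B(sM_\tau);|sM_\tau|\le1]\le Cs^2$. By Jensen's inequality, the closed convex set $\{B\le Cs^2\}$ contains $s\EE[M_\tau;E]$ for every event $E\subseteq\{|sM_\tau|\le1\}$.

Given a unit vector $e$, choose $\beta_u$ to maximize $|\sigma(x,Y_u,\cdot)^\top e|$. The spanning condition bounds $\EE(e\cdot M_\tau)^2$ below, and the fourth moment is bounded above. Hence $\EE[(e\cdot M_\tau)^+;|sM_\tau|\le1]\ge c_0>0$. The support function of the convex set is thus at least $c_0s$ in every direction, so the set contains the ball of radius $c_0s$.

It follows that second differences of $V(t,\cdot)$ with steps at most $c_0s$ are $O(s^2)$ at every point. A second difference with step $j\xi$ is a sum of $j^2$ second differences with step $\xi$. Therefore $0\le B(\xi)\le B(\xi)+B(-\xi)\le C(|\xi|^2+s^2)$. For $|\xi|\ge1$ the claim follows from (a). Testing the nonnegative measure $D^2B$ against a cutoff function at scale $\rho$ gives the last assertion.

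(c) Apply dynamic programming at the hitting time of $y_*$, and use (a) and (b). The elapsed time has mean $O(\eps)$, and so do the displacement of $X$ and its square. If $T$ is reached first, It\^o's formula for the extension of $V$ gives a further error $O(\eps)$.

(d) By (a), the family is locally precompact. For $t<T$, dynamic programming gives $\inf_\beta S\to0$ locally uniformly, since a cycle crosses $T$ with probability $o(\eps^q)$ for every $q$. For a test function $\varphi$ we have, uniformly in $\beta$,
\[
\cG^s\varphi+\bA\,c(Z_u)\to\bA\big[(\partial_t\varphi+\cL\varphi+c)(z)\big].
\]
By the cycle formula, the supremum over $\beta$ of the right side is the left side of \eqref{eq:HJB} for $\varphi$. The argument of \cite{BS} shows that every limit is a viscosity solution. The standard comparison principle \cite{CIL} applies, because its structure condition is preserved by maxima and averages. Exponential growth is handled by an exponential barrier, as the coefficients are bounded. The derivative bounds follow from (a) and (b), and they imply that the equation holds almost everywhere.
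\end{proof}

In particular $|\psi|\le C$. Hence $f_r$ is an admissible reward, with
\begin{equation}\label{eq:frb}
r|f_r|+r^2|Df_r|+r^3|D^2f_r|+r^3|\partial_tf_r|\le C .
\end{equation}

\section{Proof of the Main Theorem}\label{sec:proof}

Let $0<\eps_1,\eps_2\le\eps$, and put $s=\sqrt\eps$, $s_i=\sqrt{\eps_i}$ and $\gamma=1/14$. Let $\tilde c$ be an admissible reward, with a constant independent of $\eps$, such that $|\tilde c-c|\le C\eps^{1/4}$. The theorem will follow from one inequality.

\begin{prop}\label{prop:key}
For $t<T$ and $\eps^{1/64}\le r\le1$,
\[
V^{\eps_1}\big[\tilde c-(s_1-s_2)f_r\big](z,y_*)\le V^{\eps_2}[\tilde c](z,y_*)+Csr^\gamma .
\]
\end{prop}

Until it is proved, $V$ and $S$ are the functions in \eqref{eq:super} for the time scale $\eps_2$ and the reward $\tilde c$. We write $\cG=\cG^{s_1}$ and $h=s_1^2\EE\tau$. We work at a scale $\rho\le1$ satisfying
\begin{equation}\label{eq:scale}
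s\le\rho^{2-\gamma},\qquad\text{and put}\quad\mu=\rho^{1-\gamma}.
\end{equation}
Thus $s/\rho\le\mu$ and $\mu^2\le\rho$.

\subsection{The mollified super-solution}

A \emph{kernel} is a function $\phi\in C_c^\infty(\RR^{1+d})$. It is \emph{null} if $\int\phi=0$, and \emph{balanced} if $\int\xi_i\phi=0$ for $1\le i\le d$. Constants may depend on the kernels involved. Put
\[
Q=\partial_t+\cL^{y,\alpha},\qquad \ell=QV+\tilde c,\qquad V_\phi=\phi_\rho*V,\qquad\ell_\phi=\phi_\rho*\ell,\qquad S_\phi=\phi_\rho*S .
\]
Here $\ell$ is a measure in $z$. The convolutions are in $z$, with $(y,\alpha)$ or $\beta$ fixed. Derivatives fall on the kernel: $\partial_iV_\phi=\rho^{-1}V_{\partial_i\phi}$ and $\partial_tV_\phi=\rho^{-2}V_{\partial_0\phi}$, and similarly for $\ell_\phi$. Lemma~\ref{lem:reg} gives
\begin{equation}\label{eq:basic}
|\partial_tV_\phi|+|D^2V_\phi|+|\ell_\phi|\le C,\qquad\text{and}\qquad|DV_\phi|\le C\rho\ \text{ if $\phi$ is null}.
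\end{equation}
For the last bound, write the null kernel as a space-time divergence of kernels.

We denote by $\omega=\omega(z,y,\alpha)$ any function of the form
\[
\omega=C\Big(\rho+\sum_j\big(|\partial_tV_{\phi^j}|+|D^2V_{\phi^j}\,\sigma|\big)\Big),
\]
with finitely many \emph{null} kernels $\phi^j$ that do not depend on the scales or the controls. We denote by $\Omega=\Omega(z,\beta)$ any function of the form $(\bA\,\omega(z)^2)^{1/2}$. Like $C$, these symbols may change from one occurrence to the next. They are bounded by $C$, and $\bA[\cN\omega]\le\Omega$.

Expanding the coefficients of $Q$ and $\tilde c$ around $z$ gives
\[
QV_\phi+\tilde c\!\int\!\phi-\ell_\phi=\rho\sum_i\Big(\tr\big(\partial_i\sigma^\top D^2V_{\xi_i\phi}\,\sigma\big)+\partial_ib\cdot DV_{\xi_i\phi}+\partial_i\tilde c\!\int\!\xi_i\phi\Big)+O(\rho^2).
\]
The remainder is controlled by the measure bound in Lemma~\ref{lem:reg}(b). Consequently,
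\begin{align}
QV_\phi+\tilde c\textstyle\int\phi&=\ell_\phi+O(\rho\omega)&&\text{if $\phi$ is balanced},\label{eq:comm}\\
\ell_\phi&=\partial_tV_\phi+\tfrac12\tr(\sigma^\top D^2V_\phi\,\sigma)+O(\rho)&&\text{if $\phi$ is null}.\label{eq:null}
\end{align}
In particular $|\ell_\phi|+|QV_\phi|\le\omega$ for null $\phi$. We also have the shift estimate
\begin{equation}\label{eq:shift}
\omega(z')\le\cN\omega(z)\qquad\text{if }\ |x'-x|\le s\cN,\quad|t'-t|\le s^2\cN,\quad e^{|z'-z|}\le\cN .
\end{equation}
To see this, expand $\partial_tV_\phi$ and $D^2V_\phi$ to first order in $x'-x$. The linear terms involve the null kernels $\partial_i\phi$, and the remainder is $O(\cN s^2/\rho^2)=O(\cN\rho)$.

The third-order term is
\begin{equation}\label{eq:K}
K_\phi(z,\beta)=\bA\big[D\ell_\phi(z)\cdot M_u\big].
\end{equation}
Since $D\phi$ is null, we have $|K_\phi|\le\Omega/\rho$.

\begin{lem}[One cycle]\label{lem:cycle}
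For every kernel $\phi$,
\begin{equation}\label{eq:D1}
-S_\phi=\bA\,\ell_\phi(z)+s_2K_\phi+O\big((s+s^2\rho^{-2})\Omega\big).
\end{equation}
In the next two statements $Z$ has parameter $s_1$. If $\phi$ is balanced, then
\begin{equation}\label{eq:D2}
\cG V_\phi+\bA\,\tilde c(Z_u)\textstyle\int\phi=-S_\phi+(s_1-s_2)K_\phi+O(\rho\Omega).
\end{equation}
If $\phi$ is null, then
\begin{equation}\label{eq:D3}
\EE\big|V_\phi(Z_\tau)-V_\phi(z)-s_1DV_\phi(z)\cdot M_\tau\big|^2\le s_1^4\,\Omega .
\end{equation}
\end{lem}

\begin{proof}
We have $\rho|D\ell_\phi|+\rho^2|D^2\ell_\phi|+\rho^2|\partial_t\ell_\phi|\le\omega$. For $Z$ with parameter $s_i$, Taylor's formula, \eqref{eq:flow} and \eqref{eq:shift} therefore give
\begin{equation}\label{eq:taylor}
\bA\,\ell_\phi(Z_u)=\bA\,\ell_\phi(z)+s_iK_\phi+O(s^2\rho^{-2}\Omega).
\end{equation}

\emph{Proof of \eqref{eq:D1}.} Here $Z$ has parameter $s_2$. This step uses only the bounds of Lemma~\ref{lem:reg}, and not the sign of $S$. We may thus assume that $V$ is smooth, by mollifying at a scale that is afterwards sent to zero.

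Take $R$ large compared with the support of $\phi$. Let $\tau'$ be the minimum of $\tau$ and the first time that $\|X_u-\mathrm{id}\|_{C^2(B_R(x))}$ reaches $1/2$. By \eqref{eq:flow}, $\PP(\tau'<\tau)=O(s_2^q)$ for any prescribed $q$. Apply It\^o's formula up to $\tau'$, and use $|V|+|\tilde c|\le C$ on $\{\tau'<\tau\}$. This gives
\[
-S_\phi(z)=\bA\Big[1_{\{u<\tau'\}}\int\phi_\rho(\zeta)\,\ell\big(Z_u(z-\zeta)\big)\ud\zeta\Big]+O(s_2^2).
\]
For $\zeta=(\xi_0,\xi)$ we have $Z_u(z-\zeta)=Z_u(z)-(\xi_0,\Theta(\xi))$, where $\Theta(\xi)=X_u(x)-X_u(x-\xi)$. For $u<\tau'$, the map $\Theta$ is a diffeomorphism of $B_R$ onto its image. It satisfies
\[
\Theta(0)=0,\qquad D\Theta(\xi)=\mathrm{Id}+G+O(s\cN|\xi|),\qquad|G|\le s\cN ,
\]
with $G=DX_u(x)-\mathrm{Id}$. The image of the density $\phi_\rho$ under this change of variables is therefore
\[
\phi_\rho-\sum_{i,j}G_{ij}\big(\partial_i(\xi_j\phi)\big)_\rho+O\big(\cN s\rho\cdot\rho^{-d-2}\big),
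\]
with support in a parabolic cylinder of size comparable to $\rho$. By Lemma~\ref{lem:reg}, the mass of $|\ell|$ on such a cylinder around $Z_u(z)$ is $O(\cN\rho^{d+2})$. The kernels $\partial_i(\xi_j\phi)$ are null. So the inner integral equals $\ell_\phi(Z_u(z))+O(s\cN\omega)$. Removing the indicator costs $O(s_2^2)$, and \eqref{eq:taylor} gives \eqref{eq:D1}.

\emph{Proof of \eqref{eq:D2}.} It\^o's formula gives $\cG V_\phi=\bA[QV_\phi(Z_u)]$. Apply \eqref{eq:comm}, \eqref{eq:shift} and \eqref{eq:taylor}, and subtract \eqref{eq:D1}. The errors are as stated because $s+s^2\rho^{-2}\le2\rho$.

\emph{Proof of \eqref{eq:D3}.} The random variable in question is
\[
s_1^2\int_0^\tau QV_\phi(Z_u)\ud u+s_1\int_0^\tau\big[(\sigma^\top DV_\phi)(Z_u)-(\sigma^\top DV_\phi)(z)\big]\cdot\mathrm{d}W_u .
\]
The first integrand is $O(\cN\omega)$. By \eqref{eq:basic}, the second equals
\[
\sigma^\top D^2V_\phi(z)(X_u-x)+O\big(\cN(s_1\rho+s_1^2/\rho)\big),
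\]
so its square is at most $s_1^2\cN\omega$. The Cauchy--Schwarz inequality and It\^o's isometry finish the proof.
\end{proof}

\subsection{The energy estimate (E1)}

Fix a control of the $\eps_1$-problem started at $(z_0,y_*)$, with $t_0<T$, and extend it arbitrarily beyond $T$. Let $J$ be its payoff for the reward $\tilde c$, and define its loss
\[
\Lambda=(V(z_0)-J)^+ .
\]
Let $z_j=(t_j,x_j)$ be the time and state after $j$ cycles, and let $N$ be the first index with $t_N\ge T$. Conditionally on the past at $t_j$, the control on the next cycle is a cycle control $\beta_j$. Put
\[
\bI\,\varphi=\EE\sum_{j<N}h\,\varphi(z_j,\beta_j).
\]
Dynkin's formula reads $\bI\,\cG\varphi=\EE\varphi(z_N)-\varphi(z_0)$.

The normalized overshoot $(t_N-T)/\eps_1$ has bounded moments \cite{Lo}. Since $h$ is the mean duration of a cycle and the coefficients are bounded, $\bI\,e^{q|z|}\le C$ for each $q$. It\^o's formula on $[T,t_N]$ gives
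\[
J=\EE V(z_N)+\bI\bA\,\tilde c(Z_u)+O(\eps).
\]
If $\phi$ is a probability density that is even in $\xi$, then $|V_\phi-V|\le C\rho^2$ by Lemma~\ref{lem:reg}. Summing \eqref{eq:D2} over the cycles yields, for such $\phi$,
\begin{equation}\label{eq:master}
J-V(z_0)=-\bI S_\phi+(s_1-s_2)\bI K_\phi+O(\rho^2+\rho\,\bI\Omega).
\end{equation}

As a first use, take $\rho=\sqrt s$, with $S_\phi\ge0$ and $\Omega\le C$. We get $J\le V(z_0)+C\sqrt s$. Take the supremum over controls, and then exchange $\eps_1$ and $\eps_2$. Letting one time scale tend to zero and using $|\tilde c-c|\le C\eps^{1/4}$, we obtain the rough bound
\begin{equation}\label{eq:rough}
|V-v|\le C\eps^{1/4}\qquad\text{for }t\le T .
\end{equation}

We write $U\lesssim U'$ if, for every $\kappa>0$, we have $U\le C\rho^{-\kappa}U'$ for small $\eps$, where $C$ and the threshold for $\eps$ may depend on $\kappa$. This notation absorbs the exponential weights: if $0\le\varphi\le C\rho^{-4}$, then
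\begin{equation}\label{eq:weight}
\bI\big[e^{q|z|}\varphi\big]\lesssim\bI\varphi+\rho^4 .
\end{equation}
Indeed, split according to whether $e^{q|z|}\le\rho^{-\kappa}$, and apply Chebyshev's inequality on the complement. We use \eqref{eq:weight} below without further mention.

\begin{lem}\label{lem:energy}
Let $\theta\ge\rho$ and $\lambda\ge0$. Suppose that $\bI\Omega\lesssim\theta$ for every $\Omega$, and that $\Lambda+s\,\bI|K_\phi|\lesssim\lambda$ for every kernel $\phi$. Then, for every $\Omega$, every kernel $\phi$ and every null balanced kernel $\phi'$,
\begin{equation}\label{eq:energy}
\bI\,\Omega^2+\bI|S_\phi|+\bI|\cG V_{\phi'}|\lesssim\lambda+\rho\theta .
\end{equation}
If we assume only that $\Lambda\le C\mu^2$, then the left side of \eqref{eq:energy} is $\lesssim\mu^2$.
\end{lem}

\begin{proof}
For a smooth, compactly supported probability density $\phi$ that is even in $\xi$, \eqref{eq:master} gives $\bI S_\phi\lesssim\lambda+\rho\theta$. The absolute value of any kernel is dominated by a multiple of such a density, and $S\ge0$. This proves the bound on $\bI|S_\phi|$. The bound on $\bI|\cG V_{\phi'}|$ then follows from \eqref{eq:D2}.

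Let $\phi$ be null, and put $p=DV_\phi=\rho^{-1}V_{D\phi}$. The components of $D\phi$ are null and balanced, and $|p|\le C\rho$. Write $\Delta p=p(Z_\tau)-p(z)$. The identity $h^{-1}\EE|\Delta p|^2=\cG|p|^2-2p\cdot\cG p$ gives
\[
\bI\big[h^{-1}\EE|\Delta p|^2\big]\lesssim\rho^2+\lambda+\rho\theta .
\]
By It\^o's isometry, \eqref{eq:D3} and $s^2\rho^{-2}\le\rho$,
\[
\bA|D^2V_\phi\,\sigma|^2=h^{-1}\EE|s_1D^2V_\phi M_\tau|^2\le2h^{-1}\EE|\Delta p|^2+\rho\Omega .
\]
Hence $\bI\bA|D^2V_\phi\sigma|^2\lesssim\lambda+\rho\theta$. Next, \eqref{eq:null} and \eqref{eq:D1} give
\[
|\partial_tV_\phi|\le|S_\phi|+s|K_\phi|+C\,\bA|D^2V_\phi\,\sigma|+C\rho .
\]
The first two terms on the right are bounded by $C$, so their squares are at most $C$ times themselves. Therefore $\bI|\partial_tV_\phi|^2\lesssim\lambda+\rho\theta$, and \eqref{eq:energy} is proved.

Now assume only that $\Lambda\le C\mu^2$. Suppose that $\bI\Omega\lesssim\theta$ for every $\Omega$, with $\theta\ge\mu$. Since $s|K_\phi|\le\mu\Omega$, we may take $\lambda=\mu\theta$, and \eqref{eq:energy} gives $\bI\Omega\lesssim\sqrt{\mu\theta}$ for every $\Omega$. Starting from $\theta=1$, we reach $\theta=\mu^{1-2^{-j}}$ after $j$ steps. As $j$ is arbitrary, $\bI\Omega\lesssim\mu$. One more application of \eqref{eq:energy} proves the last assertion.
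\end{proof}

\subsection{The third-order estimate (E2)}

\begin{lem}\label{lem:third}
If $\Lambda\le C\mu^2$ and $\phi$ is null, then $\bI|K_\phi|\le C\rho^\gamma$.
\end{lem}

\begin{proof}
Define the block diagonal matrices
\[
P=\begin{pmatrix}\partial_tV_\phi&0\\0&\frac12D^2V_\phi\end{pmatrix},\qquad
\hat\sigma=\begin{pmatrix}1&0\\0&\sigma\end{pmatrix},
\]
and the matrix martingale $E_u=\sum_i\partial_iP(z)M^i_u$. Then $|P|\le C$ and $|P\hat\sigma|\le\omega$.

Since $\partial_i\phi$ is null and balanced, \eqref{eq:comm} gives $\partial_i\ell_\phi=Q\,\partial_iV_\phi+O(\omega)$. By Doob's inequality, $\bA|b\cdot D^2V_\phi M_u|\le\Omega$. Therefore
\begin{equation}\label{eq:KP}
K_\phi=\bA\tr(\hat\sigma^\top E_u\hat\sigma)+O(\Omega).
\end{equation}

\emph{Step 1: the variation of $P$.} Put $B=\mu^2/\rho^2=\rho^{-2\gamma}$ and $\Delta P=P(Z_\tau)-P(z)$. Each entry of $P$ has the form $\rho^{-2}V_{\phi'}$, with $\phi'$ null and balanced. By Lemma~\ref{lem:energy}, $\bI|\cG P|\lesssim B$. Applying Dynkin's formula to $|P|^2$, and using \eqref{eq:D3} with $s^2\rho^{-4}\le B$, we find
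\begin{equation}\label{eq:QV}
\bI\big[h^{-1}\EE|\Delta P|^2\big]\lesssim B,\qquad
\bI\big[h^{-1}\EE|\Delta P-s_1E_\tau|^2\big]\lesssim B\mu .
\end{equation}
In particular $\bI\,\EE|E_\tau|^2\lesssim B$. We also have $|\Delta P|\le C\cN s_1/\rho$. Splitting according to whether $\cN\le\rho^{-\kappa}$ gives
\begin{equation}\label{eq:cubic}
\bI\big[h^{-1}\EE|\Delta P|^3\big]\lesssim B\mu .
\end{equation}

\emph{Step 2: the variation on the approximate kernel.} Let $0<\delta\le1$, and let $\Pi=\Pi(z)$ be the spectral projection of $P(z)$ for the interval $[-\delta,\delta]$. Choose a convex function $\Upsilon$ with $\Upsilon(0)=0$, $\Upsilon''\in C_c^\infty(\RR)$, and $\Upsilon''\ge1$ on $[-1,1]$. Put $\Psi(P)=\delta\tr\Upsilon(P/\delta)$.

Let $p_i$ be the eigenvalues of $P$. In an eigenbasis, the divided difference formulas for matrix functions \cite[Chapter V]{Bh} give, for symmetric $E$,
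\[
D^2\Psi(P)[E,E]=\sum_{i,j}\frac{\Upsilon'(p_i/\delta)-\Upsilon'(p_j/\delta)}{p_i-p_j}\,E_{ij}^2\ \ge\ \delta^{-1}|\Pi E\Pi|^2 .
\]
Here the quotient is a derivative when $p_i=p_j$, and the norm is the Frobenius norm. The same formulas show that $|D\Psi|$ and $\delta^2|D^3\Psi|$ are bounded, uniformly in $P$ and $\delta$. Taylor's formula now yields
\[
h^{-1}\EE|\Pi\,\Delta P\,\Pi|^2\le2\delta\big(\cG\Psi(P)-D\Psi(P)[\cG P]\big)+C\delta^{-1}h^{-1}\EE|\Delta P|^3 .
\]
Apply $\bI$. The term $\bI\,\cG\Psi(P)$ telescopes and is at most $C$. With \eqref{eq:QV} and \eqref{eq:cubic}, we obtain
\begin{equation}\label{eq:kernel}
\bI\,\EE|\Pi E_\tau\Pi|^2\lesssim B(\delta+\mu/\delta).
\end{equation}

\emph{Step 3: conclusion.} Since $|(\mathrm{Id}-\Pi)\hat\sigma|\le|P\hat\sigma|/\delta$, we have
\[
|\tr(\hat\sigma^\top E_u\hat\sigma)|\le C|\Pi E_u\Pi|+\delta^{-1}|E_u|\,\omega .
\]
Note that $\EE(\int_0^\tau\omega\ud u)^2\le C\bA[\tau\omega^2]\le\Omega$. By \eqref{eq:KP} and the inequalities of Doob and Cauchy--Schwarz,
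\[
|K_\phi|\le C\big(\EE|\Pi E_\tau\Pi|^2\big)^{1/2}+\delta^{-1}\big(\Omega\,\EE|E_\tau|^2\big)^{1/2}+\Omega .
\]
Apply $\bI$, and use \eqref{eq:kernel} and $\bI\Omega\lesssim\mu$:
\[
\bI|K_\phi|\lesssim\sqrt B\,\big(\sqrt\delta+\sqrt\mu/\delta\big).
\]
For $\delta=\mu^{1/3}$ the right side is $2\rho^{(1-7\gamma)/6}=2\rho^{1/12}$. Since $1/12>\gamma$, the lemma follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}

We must show that the fixed control satisfies
\begin{equation}\label{eq:goal}
J-V(z_0)\le(s_1-s_2)\,\EE\int_{t_0}^Tf_r\ud u+Csr^\gamma .
\end{equation}
By \eqref{eq:frb}, $\EE\int_{t_0}^T|f_r|\ud u\le C_1/r$, with $C_1$ independent of the control. If $\Lambda\ge C_1s/r$, then \eqref{eq:goal} is immediate. So we assume that $\Lambda\le C_1s/r$.

Let $\eta$ be the smallest number of the form $2^{-j}r$ with $\eta^{2-\gamma}\ge s$. Then $\eta$ is comparable to $\eps^{7/27}$, and $\eta^\gamma$ is comparable to $\eps^{1/54}\le r$. Hence \eqref{eq:scale} and $\Lambda\le C\mu^2$ hold at every scale $\rho\in[\eta,r]$. We write $K_{\phi,\rho}$ to display the scale.

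\emph{Step 1: from $r$ to $\eta$.} The difference $k_\rho-k_{2\rho}$ is the rescaling of the fixed null kernel $k-k_2$. Summing Lemma~\ref{lem:third} over dyadic scales gives
\begin{equation}\label{eq:dyadic}
\bI|K_{k,\eta}-K_{k,r}|\le Cr^\gamma .
\end{equation}
We have $|K_{k,r}|\le C/r$, and every kernel is a multiple of $k$ plus a null kernel. Therefore $\bI|K_{\phi,\eta}|\le C/r$ for every $\phi$.

We now return to Lemma~\ref{lem:energy} at $\rho=\eta$, with $\lambda=s/r$ and $\theta=\eta^{1-\gamma}$. Since $\eta\theta\le4s$, it gives $\bI\,\Omega^2\lesssim s/r$. The error in \eqref{eq:master} at this scale is thus
\[
\lesssim\eta^2+\eta\sqrt{s/r}\le Cs\,\eps^{1/108}r^{-1/2}.
\]
Because $r^{1/2+\gamma}\ge\eps^{1/112}$, this error is at most $Csr^\gamma$ when $\kappa$ is chosen small. Using $S_k\ge0$ and \eqref{eq:dyadic}, we conclude that
\begin{equation}\label{eq:almost}
J-V(z_0)\le(s_1-s_2)\,\bI K_{k,r}+Csr^\gamma .
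\end{equation}

\emph{Step 2: identification at the scale $r$.} From now on $\rho=r$. By \eqref{eq:HJB} and \eqref{eq:F}, for almost every $z$ with $t<T$,
\[
Qv+c=F-\Gamma,\qquad\text{where }\ \Gamma:=H-\cL^{y,\alpha}v-c\ \text{ satisfies }\ 0\le\Gamma\le C .
\]
Write $F_\phi=\phi_r*F$ and $\Gamma_\phi=\phi_r*\Gamma$. Let $\phi$ be supported in $\{\xi_0>0\}$, and let $t\le T$. Integration by parts, \eqref{eq:rough} and $\eps^{1/4}\le r^{16}$ give
\begin{equation}\label{eq:lF}
\ell_\phi=F_\phi-\Gamma_\phi+O(\eps^{1/4}r^{-2})=F_\phi-\Gamma_\phi+O(r^2).
\end{equation}
Taking $\phi=\partial_ik$, we get
\begin{equation}\label{eq:split}
K_{k,r}=\bA[DF_k\cdot M_u]-\bA[D\Gamma_k\cdot M_u]+O(r).
\end{equation}

Choose a kernel $k'\ge|Dk|$ supported in $\{\xi_0>0\}$. Since $\Gamma\ge0$, we have $|D\Gamma_k|\le\Gamma_{k'}/r$. The cycle formula gives $\bA F_{k'}=0$. So \eqref{eq:lF} and \eqref{eq:D1} imply $\bA\Gamma_{k'}=S_{k'}+O(r^2)$, and Lemma~\ref{lem:energy} gives $\bI\bA\Gamma_{k'}\lesssim r^{2-2\gamma}$. By H\"older's inequality,
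\begin{equation}\label{eq:gap}
\bI\bA|D\Gamma_k\cdot M_u|\le r^{-1}(\bI\bA\Gamma_{k'})^{3/4}\big(\bI\bA[\Gamma_{k'}|M_u|^4]\big)^{1/4}\le Cr^\gamma .
\end{equation}

For the first term of \eqref{eq:split}, fix $z$ and define the vector function
\[
\chi^r(y)=\int_{y_*}^y\frac{D(k_r*\psi)(z,y')}{a(y')}\ud y' .
\]
It solves $\frac12a^2\chi^r_{yy}+b_0\chi^r_y=-DF_k$ and vanishes at $y_*$. The process $\chi^r(Y_u)\cdot M_u$ thus vanishes at $u=0$ and at $u=\tau$. Its drift is $-DF_k\cdot M_u+f_r(z,Y_u,\beta_u)$. Its local martingale part has mean zero at $\tau$, because $DF_k$, $a\chi^r_y$ and $\sigma$ are bounded in $y$ and $\tau$ has all moments. Hence
\begin{equation}\label{eq:ident}
\bA[DF_k\cdot M_u]=\bA f_r(z).
\end{equation}

Finally, \eqref{eq:frb}, \eqref{eq:flow} and the overshoot bound give
\[
\bI\bA f_r(z)=\EE\int_{t_0}^Tf_r\ud u+O(s/r^3),
\]
and $s/r^3\le r$. Inserting \eqref{eq:split}--\eqref{eq:ident} in \eqref{eq:almost} proves \eqref{eq:goal}. \qed

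\subsection{The upper and lower bounds}

In Proposition~\ref{prop:key}, first take $\eps_1=\eps$ and let $\eps_2\to0$. Then take $\eps_2=\eps$ and let $\eps_1\to0$. By Lemma~\ref{lem:reg}(c) and (d), we obtain at $(z,y)$
\begin{align}
V^\eps[\tilde c-sf_r]&\le v[\tilde c]+Csr^\gamma,\label{eq:up}\\
v[\tilde c+sf_r]&\le V^\eps[\tilde c]+Csr^\gamma.\label{eq:low}
\end{align}
By \eqref{eq:frb}, we may take $\tilde c=c\pm sf_{r'}$ for any $r'\in[\eps^{1/64},1]$, with uniform constants. Using \eqref{eq:up} with $\tilde c=c+sf_r$, and \eqref{eq:low} with $\tilde c=c$, proves part (i) of Theorem~\ref{thm:main}.

Next, fix $r,r'\in(0,1]$ and $\nu\in\cM(z)$. For small $\eps$, Definition~\ref{def:M}, \eqref{eq:low} and \eqref{eq:up} give
\begin{align*}
v+s\int(f_r-f_{r'})\ud\nu&\le v[c-sf_{r'}+sf_r]\\
&\le V^\eps[c-sf_{r'}]+Csr^\gamma\le v+Cs\big(r^\gamma+(r')^\gamma\big).
\end{align*}
Exchanging $r$ and $r'$ shows that $\int f_r\ud\nu$ is Cauchy as $r\to0$. So $\cF(\nu)$ exists, with the stated error. By \eqref{eq:low} and Definition~\ref{def:M}, we also have $V^\eps\ge v+s\int f_r\ud\nu-Csr^\gamma$. Letting $\eps\to0$ and then $r\to0$ gives
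\begin{equation}\label{eq:liminf}
\liminf_{\eps\to0}\frac{V^\eps-v}{\sqrt\eps}\ge\cF(\nu)\qquad\text{for every }\nu\in\cM(z).
\end{equation}

Now take controls that are optimal up to $o(s)$, with occupation measures $\nu^\eps$. The state has uniformly bounded exponential moments, and the $y$-marginals converge to $(T-t)\Phi$ by the ergodic theorem. Thus every sequence $\eps\to0$ has a subsequence along which $\nu^\eps$ converges weakly to some $\nu$, and the integrals of admissible rewards converge. For every admissible $e$,
\[
V^\eps[c+e]\ge V^\eps-o(s)+\int e\ud\nu^\eps ,
\]
where the term $o(s)$ does not depend on $e$. Passing to the limit shows that $\nu\in\cM(z)$. Taking $e=-sf_r$ and using \eqref{eq:up} gives
\[
V^\eps-v\le s\int f_r\ud\nu^\eps+Csr^\gamma+o(s).
\]
Along the subsequence we therefore have $\limsup(V^\eps-v)/\sqrt\eps\le\cF(\nu)$. Together with \eqref{eq:liminf}, this shows that $\nu$ maximizes $\cF$ and that the quotient converges to the maximum. Since the original sequence was arbitrary, parts (ii) and (iii) follow. \qed

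\section{Conclusion}\label{sec:concl}

Under Assumptions~\ref{as:Y} and~\ref{as:X}, the value of a control problem with a fast factor has a correction of order $\sqrt\eps$, even when the averaged value function has a discontinuous Hessian. The formal source term defines a linear functional on the optimal measures of the averaged problem, and the fast factor selects the measures that maximize it.

The proof uses the scalar factor for regeneration, and the spanning condition for the bound on second derivatives. It does not cover multidimensional factors or a joint expansion in a slow factor. It also does not construct, from the averaged problem alone, a strategy that attains the correction.

\end{document}
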